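# Uniform Error Bounds for Tensor Spline Regression Estimators with Arbitrary Knots

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A regression function on the unit cube is estimated by least squares in a space of tensor splines. For equally spaced knots, the $L_\infty$ bias is at most a constant times the best approximation error whenever the design density is bounded above and below. We ask which designs allow arbitrary knots. The constant is shown to be at most exponential in the number of knot scales at which the density oscillates. It is therefore independent of the knots for continuous densities and for histograms. For these designs an error bound for the estimator holds simultaneously for all knots that leave $c\log n$ observations in each cell, and the order $\log n$ is needed for stability. In contrast, one large jump of the density across an oblique surface, or a ripple that is exponentially small in the dimension, can make the estimator diverge.

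## 1. Introduction

Suppose that $X$ has density $g$ on $C=[0,1]^d$, and that $f(x)=E(Y\mid X=x)$ is to be recovered from $n$ independent copies of $(X,Y)$. The least squares tensor spline $\hat f$ estimates $Pf$, the orthogonal projection of $f$ in $L_2(g)$ onto the spline space. Koo (1990) obtained optimal rates for $\hat f$ by showing that $\|f-Pf\|_\infty$ is at most a constant times the uniform distance from $f$ to that space. He required only that $g$ be bounded above and below. His theorems use equally spaced knots, whereas the computations he describes use selected order statistics of each coordinate. For which designs can the knots really be placed at will?

One line of earlier work allows a general density and restricts the knots. It begins with Descloux (1972) and de Boor (1976a), whose bound grows with the ratio of the longest to the shortest knot interval. This ratio is assumed bounded in the regression theory of Huang (2003), Chen and Christensen (2015), and Cattaneo, Farrell and Feng (2020). The last paper leaves general data-dependent partitions open.

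A second line allows all knots and restricts the density. Shadrin (2001) proved de Boor's conjecture that the $L_\infty$ norm of $P$ is bounded independently of the knots when $d=1$ and $g=1$. The case $g=1$, $d>1$ follows by taking tensor products [Passenbrunner and Prochno (2019)]. The closest result to ours is that of Keryan and Passenbrunner (2020), who allow a continuous $g$ when $d=1$. They treat short intervals by perturbation and long ones by an $L_2$ bound. In several variables the projection does not factor unless the covariates are independent, and a long cell may have arbitrarily small volume.

Theorem 1 gives one bound that covers both situations. In particular, it allows all knots for every continuous density in every dimension. Theorem 2 carries the bound over to the sample, for knots that may depend on the data in any way. Theorems 3 and 4 show that upper and lower bounds on $g$ do not suffice. For cubic splines in four variables, a ripple of less than one percent is already enough to destroy the conclusion.

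The letter $M$ stands for a positive constant, not always the same, that depends neither on $n$ nor on the knots. Section 2 gives the theorems and their proofs. The lemmas on which they rest are proved in the appendix.

## 2. Statement of Results

We work under the three conditions of Koo (1990), in the following form.

**Condition 1.** $\sup_C|f|<\infty$.

**Condition 2.** The distribution $G$ of $X$ has a Borel density $g$ with $\kappa^{-1}\le g\le\kappa$ on $C$.

**Condition 3.** For some $t>0$, $E[\exp(t|Y|)\mid X=x]$ is bounded on $C$.

Fix $q\ge2$. A knot system $\Delta$ divides the $r$-th side of $C$ into consecutive intervals $I_{r,1},\dots,I_{r,N_r}$ of arbitrary positive lengths. The largest length is the *mesh*. A *box* is a product of intervals. A *cell* $R=R_1\times\dots\times R_d$ is a product of knot intervals, and $|R|$ is its volume. Let $\ell_r(x)$ be the length of the knot interval containing $x_r$.

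Let $\mathcal T$ be the space of tensor splines of order $q$ (degree less than $q$) with these simple knots. Its B-splines $B_j$, indexed by $d$-tuples, are nonnegative and sum to one. Write $v_j$ for the volume of the support of $B_j$, and set
$$\mathbf V=\operatorname{diag}(v_j),\qquad \mathbf H(\mu)=\Big(\int B_jB_k\,d\mu\Big)_{j,k}.$$
For indices, $|j-k|$ is the largest coordinate difference, $[j]=j_1+\dots+j_d$, and $1_r$ is the $r$-th unit vector. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum.

Let $\Lambda(g,\Delta)$ be the norm of $P$ on $L_\infty$. It is unchanged when $g$ is multiplied by a constant. Since $P$ reproduces splines,
$$\|f-Pf\|_\infty\le(1+\Lambda(g,\Delta))\,\delta,\qquad \delta=\inf_{s\in\mathcal T}\|f-s\|_\infty .$$
Call $g$ *stable* if $\sup_\Delta\Lambda(g,\Delta)<\infty$. Call it *unstable* if $\Lambda(g,\Delta)\to\infty$ along some sequence of knot systems whose meshes tend to zero.

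Given a positive integer $D$, call $I_{r,i}$ *rough* if there are points $x,x'$, differing only in coordinate $r$, such that
$$x_r\in I_{r,i},\qquad x_r'\in I_{r,i'},\qquad |i-i'|\le D,\qquad |g(x)-g(x')|>1/D.$$
The *scale* of an interval $I$ is the number $t=2^{-k}$ with $t/2<|I|\le t$. Let $K$ be the number of different scales among the rough intervals.

**Example 1 (Bounded mesh ratio).** If on each side the longest interval is at most $b$ times the shortest, then $K\le d(2+\log_2b)$ for every $g$.

**Example 2 (Regulated densities).** A histogram is a finite linear combination of indicators of boxes. Call $g$ *regulated* if it is a uniform limit of histograms, as every continuous function on $C$ is. Choose a histogram within $1/(2D)$ of $g$. Each rough interval lies within $D$ places of an interval containing a break point of this histogram. Hence $K$ is bounded independently of $\Delta$.

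**Theorem 1.** *Under Condition 2 there are $D$ and $M$, depending only on $q$, $d$ and $\kappa$, such that*
$$\Lambda(g,\Delta)\le M^{K+1}\quad\text{for every }\Delta .$$
*In particular, every regulated density satisfying Condition 2 is stable.*

**Proof.** A *weight* will mean a Borel function with values in $[\kappa^{-1},\kappa]$. For a weight $w$ and a bounded function $F$, define $T_wF\in\mathcal T$ by
$$\int(w\,T_wF-F)\sigma=0\quad\text{for all }\sigma\in\mathcal T .$$
Then $Pf=T_g(gf)$, and for any two weights
$$T_wF=T_{w'}F+T_w\big((w'-w)T_{w'}F\big).\tag{1}$$

We smooth $g$ on its long rough intervals. Let $t\ge0$ and $x_r\in I_{r,i}$. If $I_{r,i}$ is rough and longer than $t$, let $\pi_r^t(x_r)$ be the average of the point masses at the midpoints of $I_{r,\min(i+l,N_r)}$, $1\le l\le D$. Otherwise let it be the point mass at $x_r$. For $h\in[0,\infty)^d$ define the weight
$$g_h(x)=\int g\;d\big(\pi_1^{h_1}(x_1)\otimes\dots\otimes\pi_d^{h_d}(x_d)\big).$$
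When all $h_r>0$, put
$$\|F\|_h=\sup_x|F(x)|\prod_r\min\{1,\ell_r(x)/h_r\}^{1/2}.$$
By Lemma 3, for a suitable $D$,
$$\|T_{g_h}F\|_h\le M\|F\|_h\quad\text{uniformly in }h.\tag{2}$$

Let $t_1<\dots<t_K$ be the scales of the rough intervals, and let $t_0>0$ be smaller than every interval length. Let $\|F\|_\infty\le1$ and $s=T_gF$. For $a\in\{0,\dots,K\}^d$ set $h=(t_{a_1},\dots,t_{a_d})$ and $z(a)=\|s\|_h$. We have
$$s=T_{g_h}\big(F+(g_h-g)s\big).$$

If $g_h(x)\ne g(x)$, then some $x_r$ lies in a rough interval longer than $t_{a_r}$. For this $r$ we have $a_r<K$ and $\ell_r(x)>t_{a_r+1}/2$. Replacing $a$ by $a+1_r$ therefore lowers the product in the definition of $\|\cdot\|_h$, at this $x$, by at most a factor $\sqrt2$. Now (2) gives
$$z(a)\le M\Big(1+\max_{r:\,a_r<K}z(a+1_r)\Big),$$
where an empty maximum is zero and $M\ge1$. By downward induction on $[a]$,
$$\|s\|_\infty=z(0)\le(2M)^{dK+1}.$$
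The last assertion follows from Example 2. ∎

We turn to the sample $(X_1,Y_1),\dots,(X_n,Y_n)$. Let $n_R$ be the number of $X_i$ in $R$. Let $\operatorname{dist}(R,x)$ be the distance $|j-k|$ between the index of the cell $R$ and that of the cell containing $x$.

**Theorem 2.** *Assume Conditions 1–3, and fix $c>0$ and $\Lambda_0<\infty$. There are $M$ and $\gamma\in(0,1)$ such that, with probability tending to one, (a) and (b) hold simultaneously for all $\Delta$ with*
$$\Lambda(g,\Delta)\le\Lambda_0\quad\text{and}\quad\min_Rn_R\ge c\log n .$$

*(a) Any responses $y_1,\dots,y_n$ have a unique least squares fit $\hat s\in\mathcal T$, and on each cell*
$$\sup_R|\hat s|\le M\max_i\gamma^{\operatorname{dist}(R,X_i)}|y_i| .$$

*(b) For all $s\in\mathcal T$, all cells $R$ and all multi-indices $\alpha$,*
$$\sup_R|\partial^\alpha(\hat f-s)|\le M\prod_r|R_r|^{-\alpha_r}\Big\{\sup_x\gamma^{\operatorname{dist}(R,x)}|f(x)-s(x)|+\Big(\frac{\log n}{n_R}\Big)^{1/2}\Big\}.$$

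*The order $\log n$ cannot be lowered in (a). If $k_n=o(\log n)$, then for every $M$, with probability tending to one, there are $\Delta$ with $\min_Rn_R\ge k_n$ and $s\in\mathcal T$ with $\|s\|_\infty>M\max_i|s(X_i)|$.*

For a regulated density and large $\Lambda_0$, the first restriction on $\Delta$ is void. Only the observable cell counts remain.

**Proof.** Let $G_n$ be the empirical distribution of the $X_i$, and let $\zeta=n^{-1}\log n$. We work on the event of Lemma 4, so that every cell has volume at least $\zeta/M$.

Let $|z|_\infty\le1$, and form $F=\sum_jv_jz_jB_j^*$ from the dual functions in (7) below. Then $\|F\|_\infty\le M$, and $P(F/g)$ has coefficient vector $\mathbf H(G)^{-1}\mathbf Vz$. By (7), the coefficients of a spline are at most $M$ times its supremum. Hence
$$\|\mathbf H(G)^{-1}\mathbf V\|_\infty\le M\Lambda_0 .$$

Call a cell large if $|R|\ge b\zeta$, and small otherwise. Let $\mu$ equal $G_n$ on the large cells and $G$ on the small ones. By (9),
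$$\|\mathbf V^{-1}(\mathbf H(\mu)-\mathbf H(G))\|_\infty\le Mb^{-1/2}.$$
Fix $b$ so large that a Neumann series gives $\|\mathbf H(\mu)^{-1}\mathbf V\|_\infty\le M$. With $\theta=\mathbf H(\mu)^{-1}\mathbf Vz$,
$$\mathbf H(G_n)^{-1}\mathbf Vz=\theta+\mathbf H(G_n)^{-1}\big(\mathbf H(\mu)-\mathbf H(G_n)\big)\theta .\tag{3}$$
Only the small cells in the support of $B_k$ contribute to entry $k$ of $(\mathbf H(\mu)-\mathbf H(G_n))\theta$. Each contributes at most $M|R|\le M(\zeta v_k)^{1/2}$. By Lemma 1, entry $j$ of the last term of (3) is at most $M(\zeta/v_j)^{1/2}\le M$.

Thus $\mathbf A=\mathbf V^{-1}\mathbf H(G_n)$ and its inverse have bounded norms. As in Demko (1977), the band structure now gives decay. Let $\mathbf W=\operatorname{diag}(\gamma^{|k-j|})_k$ for a fixed $j$. Then $\|\mathbf{WAW}^{-1}-\mathbf A\|_\infty\le M(\gamma^{-q}-1)$. For $\gamma$ close to one, $\mathbf{WAW}^{-1}$ therefore has a bounded inverse, and
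$$|(\mathbf A^{-1}z)_j|\le M\max_k\gamma^{|k-j|}|z_k|\quad\text{for all }z.$$
Take $z_k=(nv_k)^{-1}\sum_iB_k(X_i)y_i$. Since $n_R\le Mn|R|$, we obtain (a).

Next, $\hat f-s$ is the fit to the values $(f-s)(X_i)$ plus the fit to the errors $e_i=Y_i-f(X_i)$. Part (a) bounds the first fit. By (9), $|n^{-1}\sum_iB_k(X_i)e_i|\le M(\zeta v_k)^{1/2}$. So Lemma 1 bounds the second fit on $R$ by
$$M(\zeta/|R|)^{1/2}\le M(\log n/n_R)^{1/2}.$$
This is (b) for $\alpha=0$. Markov's inequality for polynomials on $R$ gives the other cases.

For the last assertion we may suppose that $k=k_n$ is a positive integer. Fix $\eta>0$. After the probability integral transformation, the spacings of the first coordinates are proportional to independent standard exponential variables. Divide the inner spacings into blocks of $2qk+1$, and discard the first block. In a given block, the middle variable exceeds $qk/\eta$ and all the others are below one with probability
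$$e^{-qk/\eta}(1-e^{-1})^{2qk}=n^{-o(1)}.$$
There are $n^{1-o(1)}$ blocks, so this happens in some block with probability tending to one. That block gives two clusters of $qk+1$ points, separated by an empty gap of some length $\ell$. Each cluster has length at most $\kappa^2\eta\ell$.

Use interior knots in the first coordinate only. Put $\tau_0$ at the first point of the left cluster and $\tau_1$ at the middle of the gap. For $2\le l\le q$, put $\tau_l$ at point number $(l-1)k+1$ of the right cluster. With intervals closed on the left, every cell holds at least $k$ observations. The B-spline with knots $\tau_0,\dots,\tau_q$ has mean $1/q$ on its support, and its derivative is at most
$$(q-1)/\min(\tau_{q-1}-\tau_0,\ \tau_q-\tau_1)\le2q/\ell$$
in absolute value. It vanishes at $\tau_0$ and $\tau_q$, so it is at most $2q\kappa^2\eta$ at every observation. Since $\eta$ is arbitrary, the proof is complete. ∎

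We now show that Condition 2 alone does not give stability. Say that $g$ has an *oblique jump* at an interior point $x^0$ if there are a vector $\nu$ with at least two nonzero coordinates and numbers $g_+>g_-$ with the following property: for each $\eta>0$,
$$g(x)\to g_\pm\quad\text{as }x\to x^0\text{ with }\pm\nu\cdot(x-x^0)\ge\eta|x-x^0| .$$
In the next two proofs, $m=q-1$ and $u(x)=(1-x)_+^m$.

**Theorem 3.** *Let $d\ge2$ and $q\ge3$. There is $\kappa_0$, depending only on $q$, such that a density satisfying Condition 2 is unstable if it has, at even one point, an oblique jump with $g_+/g_-\ge\kappa_0$.*

**Proof.** Suppose that $\nu_1\nu_2\ne0$, and let $0<\beta<1$. Pull $g$ back to $C$ by the map
$$x\mapsto x^0+(t\beta x_1/\nu_1,\,-tx_2/\nu_2,\,t^2x_3,\dots,t^2x_d).$$
As $t\downarrow0$, the result converges almost everywhere to the weight $w$ that equals $g_+$ for $x_2<\beta x_1$ and $g_-$ elsewhere. By Lemma 5 it is enough to prove $\sup_\Delta\Lambda(w,\Delta)=\infty$ for one $\beta$. By projecting functions of $(x_1,x_2)$, we may take $d=2$. Write $(x,y)$ for the variables.

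We apply Lemma 6 with
$$\mathcal V_1=\operatorname{span}\{u(x),u(x/\eta)\},\qquad\mathcal V_2=\operatorname{span}\{u(y)\},\qquad 0<\eta<1 .$$
Let $\psi_r$ be the element of $1+\mathcal V_r$ orthogonal to $\mathcal V_r$ in $L_2[0,1]$. Then $\psi_r(1)=1$. Put $a_r=\psi_r(0)$; direct calculation gives $a_2=-m/(m+1)$. Let $\Psi$ be the element of $\psi_1\otimes\psi_2+\mathcal V_1\otimes\mathcal V_2$ orthogonal to $\mathcal V_1\otimes\mathcal V_2$ in $L_2(w)$, and put $\lambda=\Psi(0,0)$.

Take $w_\rho=w$ and
$$f_\rho(x,y)=u(x/\rho)\,u(y/\rho)\,1\{x>\rho^2,\ y>\rho^2\}.$$
The limiting weight $w_{ij}$ is $w$ for $i=j$ and is constant for $i\ne j$. The limiting function $f_{ij}$ is $u\otimes u$ for $i=j=1$ and zero otherwise. Put $Z_1=u\otimes u$ and $Z_l=\lambda^{l-2}\Psi$ for $l\ge2$. For $i,j\ge1$, the solution of (12) is
$$S_{ij}(x,y)=\begin{cases}Z_i(x,y),&i=j,\\ a_1^{\,i-j-1}\psi_1(x)\,Z_j(0,y),&i>j,\\ a_2^{\,j-i-1}Z_i(x,0)\,\psi_2(y),&i<j.\end{cases}$$
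Indeed, the orthogonality conditions hold by the choice of $\psi_1$, $\psi_2$ and $\Psi$. For the edge conditions, note that $Z_1$ vanishes when $x=1$ or $y=1$, that $Z_l(0,0)=\lambda^{l-1}$, and that
$$Z_l(x,1)=\lambda^{l-2}\psi_1(x),\qquad Z_l(1,y)=\lambda^{l-2}\psi_2(y)\qquad(l\ge2).$$
Consequently, for every $L$,
$$\liminf_{\rho\to0}\Lambda(w,\Delta_\rho)\ge|S_{LL}(0,0)|=|\lambda|^{L-1}.\tag{4}$$

It remains to make $|\lambda|>1$. Let $g_+/g_-\to\infty$ and then $\beta\to0$. After normalization, $w\,dx\,dy$ tends to the measure $x\,dx$ on the edge $y=0$. The inner products arising in both limits are positive definite on $\mathcal V_1\otimes\mathcal V_2$, because $\mathcal V_2$ is one-dimensional and $u(0)=1$. Hence $\lambda\to a_2\tilde\psi(0)$, where
$$\tilde\psi(x)=1-c_1u(x)-c_2u(x/\eta)$$
is orthogonal to $\mathcal V_1$ with respect to $x\,dx$.

Put $c_*=\int_0^1xu\big/\int_0^1xu^2=2(2m+1)/(m+2)$. Rescale the second orthogonality equation by $\eta$, and let $\eta\to0$. The two equations become triangular and give $c_1\to c_*$ and $c_2\to c_*(1-c_*)$. Therefore $\tilde\psi(0)\to(1-c_*)^2$, and the iterated limit of $|\lambda|$ is
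$$\frac{m}{m+1}\Big(\frac{3m}{m+2}\Big)^2\ge\frac32\qquad(m\ge2).$$
We can thus choose $\eta$, then $\beta$, then $\kappa_0$, so that $|\lambda|>1$ whenever $g_+/g_-\ge\kappa_0$. ∎

**Remark 1.** The knots in (4) have at most $3L+2$ scales. The exponential dependence on $K$ in Theorem 1 is therefore attained, even by a fixed density with two values.

**Remark 2.** Let $q\ge3$ and let $E\subset C$ be a convex body. The densities proportional to $1+t1_E$ are stable for all $t>0$ if and only if $E$ is a box. Sufficiency is Theorem 1. For necessity, $E$ is the intersection of its supporting half-spaces at smooth boundary points [Theorem 18.8 of Rockafellar (1970)]. If $E$ is not a box, one such point has an oblique normal. That point is interior to $C$, and Theorem 3 applies.

Instability does not require large oscillations. Set
$$\tau=\big(1+(q-1)\,2^{-1/(q-1)}\big)^{-1}.$$

**Theorem 4.** *For all $q\ge2$ and $d\ge1$ there is an unstable density proportional to $1+\varphi$, where $|\varphi|\le\tau^d$ and $\varphi$ is infinitely differentiable except at one point.*

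**Proof.** Let $\chi=u(2u-1)$. Integration on either side of the point where $u=1/2$ gives
$$\int_0^1\chi=\frac1{(m+1)(2m+1)},\qquad\int_0^1|\chi|=\frac{1+m2^{-1/m}}{(m+1)(2m+1)}.$$
The ratio of these integrals is $\tau$. So $\omega(x)=-\tau^d\operatorname{sign}\prod_r\chi(x_r)$ satisfies
$$\int_C(1+\omega)\prod_r\chi(x_r)\,dx=0.\tag{5}$$

Apply Lemma 6 with every $\mathcal V_r$ spanned by $u$. For $i\in\{1,\dots,L\}^d$, define on $\prod_r(\rho^{i_r+1},\rho^{i_r}]$
$$w_\rho(x)=1+\omega(\rho^{-i}x),\qquad f_\rho(x)=(-1)^{[i]} .$$
Elsewhere let $w_\rho=1$ and $f_\rho=0$. For $\xi\in\{0,1\}^d$ put
$$U_\xi(x)=\prod_ru(x_r)^{1-\xi_r}(1-u(x_r))^{\xi_r},\qquad a_\xi=\int_CU_0U_\xi(1+\omega)>0 .$$
Write $\theta_i=S_i(0)$. The first condition in (12) gives $S_i=\sum_\xi\theta_{i-\xi}U_\xi$, and the second becomes
$$\sum_\xi a_\xi\theta_{i-\xi}=(-1)^{[i]}\sum_\xi a_\xi .\tag{6}$$

Equation (5) says that $\sum_\xi(-1)^{[\xi]}a_\xi=0$. Multiply (6) by $(-1)^{[i]}$ and sum over $i$. The right side becomes $L^d\sum_\xi a_\xi$. On the left, the terms $\theta_j$ with $j\in\{1,\dots,L-1\}^d$ cancel, and $\theta_j=0$ if some $j_r=0$. At most $dL^{d-1}$ terms remain, each with a coefficient of modulus at most $\sum_\xi a_\xi$. Thus $\max_j|\theta_j|\ge L/d$, and $\Lambda(w_\rho,\Delta_\rho)>L/(2d)$ for small $\rho$.

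By Lemma 5(a), this inequality persists when $w_\rho-1$ is replaced by a suitable smooth function $\varphi_L$ with $|\varphi_L|\le\tau^d$ and compact support in the interior of $C$. Place rescaled copies of $\varphi_1,\varphi_2,\dots$ in disjoint cubes that shrink to a point, and let $\varphi$ be their sum. Lemma 5(b) finishes the proof. ∎

**Remark 3.** For cubic splines $\tau<0.296$ and $\tau^4<0.008$. Exponential decay in $d$ is the correct behavior. Indeed, if $C_q$ is Shadrin's constant, then $T_1$ has $L_\infty$ norm at most $C_q^d$. By (1), $1+\varphi$ is then stable whenever $\|\varphi\|_\infty<C_q^{-d}$.

For $d=1$ and $q=2$ the value $\tau=2/3$ is exact. With the weight $1+\varphi$, the diagonal entry in row $j$ of the Gram matrix exceeds the sum of the other entries by
$$\int B_j(2B_j-1)(1+\varphi)\ge v_j\big(\tfrac16-\tfrac14\|\varphi\|_\infty\big).$$
So the diagonal dominance argument of Ciesielski (1963) gives stability for $\|\varphi\|_\infty<2/3$. We have not determined the exact tolerance in the other cases, nor whether Theorem 3 holds for $q=2$.

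The last theorem states what these results mean for consistency. Cell counts of larger order than $\log n$ appear in the corresponding theory for piecewise constants in Chapter 12 of Breiman et al. (1984).

**Theorem 5.** *Assume Conditions 1–3.*

*(a) If $g$ is regulated and $f$ is continuous, then $\|\hat f-f\|_\infty\to0$ in probability under every data-dependent knot rule for which the mesh tends to zero and $\min_Rn_R/\log n\to\infty$, both in probability.*

*(b) If $g$ is as in Theorem 3 or Theorem 4, there are a continuous $f$ and nonrandom knots with these two properties such that $\|\hat f-f\|_\infty\to\infty$ in probability, even when $Y=f(X)$.*

**Proof.** In (a), Theorems 1 and 2 give, with probability tending to one,
$$\|\hat f-f\|_\infty\le M\big\{\delta+(\log n/\min_Rn_R)^{1/2}\big\}.$$
The spline $\sum_jf(\xi_j)B_j$, with $\xi_j$ in the support of $B_j$, shows that $\delta$ tends to zero with the mesh.

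In (b), take $\Delta_k$ with mesh tending to zero and $\Lambda(g,\Delta_k)\to\infty$. Each projection is an integral operator, so it has the same norm on continuous functions as on $L_\infty$. The uniform boundedness principle gives a continuous $f$ and a subsequence along which $\|Pf\|_\infty\to\infty$. For fixed knots, $\|\hat f-Pf\|_\infty\to0$ and $n_R/n\to G(R)>0$ almost surely. It suffices to move along the subsequence slowly enough as $n$ increases. ∎

## Appendix

We use two published facts, both valid for arbitrary knots, with constants depending only on $q$ and $d$.

First, tensor products of the dual functions of de Boor (1976b) give functions $B_j^*$, vanishing outside the support of $B_j$, such that
$$\int B_j^*B_k=\delta_{jk},\qquad|B_j^*|\le M/v_j.\tag{7}$$

Second, let $\Phi_r$ be the kernel of the unweighted orthogonal projection onto the splines in variable $r$. Lemma 2.1 of Passenbrunner and Shadrin (2014), which rests on Shadrin's theorem, states that for some $\gamma_0<1$
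$$|\Phi_r(y,y')|\le\frac{M\gamma_0^{|i-i'|}}{|\operatorname{conv}(I_{r,i}\cup I_{r,i'})|},\qquad y\in I_{r,i},\ y'\in I_{r,i'}.\tag{8}$$

Let $\mathcal P$ be the space of polynomials of degree less than $q$ in each variable. The first lemma is the classical band matrix estimate [see Descloux (1972) and Demko (1977)].

**Lemma 1.** *Suppose that $\int_Rp^2d\mu$ and $\int_Rp^2dx$ are within a fixed factor of each other for all cells $R$ and all $p\in\mathcal P$. Then $\mathbf H(\mu)$ is invertible. If $|z_k|\le v_k^{1/2}$ for all $k$, then $\theta=\mathbf H(\mu)^{-1}z$ satisfies $|\theta_j|\le Mv_j^{-1/2}$, and so $|\sum_j\theta_jB_j|\le M|R|^{-1/2}$ on each cell $R$.*

**Proof.** For $s=\sum\theta_jB_j$, (7) gives $\sum v_j\theta_j^2\le M\int s^2$, and convexity gives $\int s^2\le\sum v_j\theta_j^2$. So $\mathbf N=\mathbf V^{-1/2}\mathbf H(\mu)\mathbf V^{-1/2}$ has its spectrum in $[1/M,M]$. In the series
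$$\mathbf N^{-1}=M^{-1}\sum_{l\ge0}(\mathbf I-\mathbf N/M)^l,$$
the $(j,k)$ entry of term $l$ vanishes when $ql<|j-k|$. The entries of $\mathbf N^{-1}$ therefore decay geometrically in $|j-k|$, and $\|\mathbf N^{-1}\|_\infty$ is bounded. ∎

Fix $h\in(0,\infty)^d$. For $A\subset\{1,\dots,d\}$ put
$$\|F\|_A=\sup_x|F(x)|\prod_{r\notin A}(\ell_r(x)/h_r)^{1/2}.$$
Note that $\|F\|_h\le\|F\|_A$. Call a weight $w$ *$\varepsilon$-slow in direction $r$* if
$$|w(x)-w(x')|\le\varepsilon(1+|i-i'|)$$
whenever $x$ and $x'$ differ only in coordinate $r$, with $x_r\in I_{r,i}$ and $x'_r\in I_{r,i'}$. The next proof borrows the device of freezing coefficients from the theory of elliptic equations.

**Lemma 2.** *There are $\varepsilon>0$ and $M$, depending only on $q$, $d$ and $\kappa$, such that $\|T_wF\|_A\le M\|F\|_A$ whenever $w$ is $\varepsilon$-slow in every direction of $A$.*

**Proof.** If $|F|\le|R|^{-1/2}$ on each cell, then $|\int FB_k|\le q^dv_k^{1/2}$. So Lemma 1 settles the case $A=\emptyset$, in every dimension and for every weight.

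In general write $x=(y,z)$, where $y$ holds the coordinates in $A$. Let $\Phi=\prod_{r\in A}\Phi_r$ and $s=T_wF$. Fix $y$ and a spline $\sigma(z)$. Test the equation for $s$ with the tensor spline $(y',z)\mapsto\Phi(y,y')\sigma(z)$. Since $\int\Phi(y,y')s(y',z)\,dy'=s(y,z)$, we obtain
$$\int\{w(y,z)s(y,z)-F_y(z)\}\sigma(z)\,dz=0,$$
where
$$F_y(z)=\int\Phi(y,y')\big\{F(y',z)+(w(y,z)-w(y',z))\,s(y',z)\big\}\,dy' .$$
By (8) and slowness,
$$\int|\Phi(y,y')|\,dy'\le M,\qquad\int|\Phi(y,y')|\,|w(y,z)-w(y',z)|\,dy'\le M\varepsilon .$$
Apply the case already proved in the variables $z$, with the weight $w(y,\cdot)$. If there are no such variables, divide by $w(y)$ instead. Taking the supremum over $y$ gives
$$\|s\|_A\le M\|F\|_A+M\varepsilon\|s\|_A .$$
Choose $\varepsilon=1/(2M)$. ∎

**Lemma 3.** *If $D\ge2\kappa/\varepsilon$, then (2) holds.*

**Proof.** We first check that $g_{h'}$ is $\varepsilon$-slow in direction $r$ whenever $h'_r=0$. Let $\bar g$ be obtained by averaging $g$ in variable $r$ over the $D$ midpoints, on every interval, rough or not. Then $\bar g$ is constant in $x_r$ on each interval and changes by at most $\kappa/D$ from one interval to the next. The average of $g$ under $\pi_r^0$ differs from $\bar g$ by at most $1/D$, by the definition of roughness. It is therefore $\varepsilon$-slow. Averaging in the other variables preserves this property.

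Next we prove, by induction on the size of $A$, that
$$\|T_{g_h}F\|_h\le M\|F\|_A .$$
For $A=\emptyset$ this follows from Lemma 2. Otherwise obtain $h'$ from $h$ by setting the coordinates in $A$ to zero, and let $s=T_{g_{h'}}F$. Lemma 2 gives $\|s\|_A\le M\|F\|_A$.

The weights $g_{h'}$ and $g_h$ agree at $x$ unless $\ell_r(x)\le h_r$ for some $r\in A$. Hence
$$(g_{h'}-g_h)s=\sum_{r\in A}F_r,\qquad|F_r|\le\kappa|s|\,1\{\ell_r\le h_r\},$$
and so $\|F_r\|_{A\setminus\{r\}}\le\kappa\|s\|_A$. By (1), $T_{g_h}F=s+\sum_rT_{g_h}F_r$. The induction hypothesis bounds each term of the sum.

Finally, split an arbitrary $F$ into $2^d$ pieces according to the set $A=\{r:\ell_r(x)>h_r\}$. For the piece belonging to $A$, the norms $\|\cdot\|_A$ and $\|\cdot\|_h$ coincide. This gives (2). ∎

**Lemma 4.** *Assume Conditions 1–3. Let $c>0$, $\zeta=n^{-1}\log n$ and $e_i=Y_i-f(X_i)$. With probability tending to one, every box $R$ with $n_R\ge c\log n$ has $|R|\ge\zeta/M$ and satisfies*
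$$\Big|\int_Rp\,d(G_n-G)\Big|+\Big|\frac1n\sum_{X_i\in R}p(X_i)e_i\Big|\le M(\zeta|R|)^{1/2}\sup_R|p|\tag{9}$$
*for all polynomials $p$ of degree at most $2q$ in each variable, and*
$$M^{-1}\int_Rp^2\le\int_Rp^2dG_n\le M\int_Rp^2\quad\text{for all }p\in\mathcal P.\tag{10}$$

**Proof.** There are $O(n^{4d})$ closed grid boxes with vertices in $n^{-2}\mathbb Z^d\cap C$. Each box $Q$ lies in a grid box $Q'$ such that $Q'\setminus Q$ is covered by $2d$ grid slabs of width $n^{-2}$. Apply Bernstein's inequality to the counts and to the sums of the $e_i$ in grid boxes, and to the sums of $1+|e_i|$ in slabs. A union bound shows that, with probability tending to one, all boxes satisfy
$$|G_n(Q)-G(Q)|+\Big|\frac1n\sum_{X_i\in Q}e_i\Big|\le M\{(\zeta|Q|)^{1/2}+\zeta\}.\tag{11}$$

By the binomial tail bound, a fixed set of volume at most $c_0\zeta$ holds $(c/2)\log n$ or more observations with probability at most $(2e\kappa c_0/c)^{(c/2)\log n}$. Choose $c_0$ so that this is at most $n^{-4d-1}$. Applied to the grid boxes, this shows that $n_R\ge c\log n$ forces $|R'|>c_0\zeta$. For large $n$ we then have $|R|\ge c_0\zeta/2$ and $|R'|\le2|R|$.

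Rescale $R$ to the unit cube. Each monomial is an average of indicators of sub-boxes, and the coefficients of $p$ are at most $M\sup_R|p|$. So (11) implies (9). For $p\in\mathcal P$ we have $|R|\sup_Rp^2\le M\int_Rp^2$. Thus (9) gives the upper bound in (10). It also gives the lower bound when $|R|\ge b\zeta$, for a large constant $b$.

It remains to treat $|R|<b\zeta$. By compactness of the unit sphere of $\mathcal P$, there is $\eta>0$ such that
$$\big|\{x\in Q:|p(x)|\le2\eta\sup_Q|p|\}\big|\le c_0|Q|/(2b)$$
for every box $Q$ and every nonzero $p\in\mathcal P$. For each grid box $Q$ of volume at most $2b\zeta$, take an $\eta$-net of the unit sphere of $\mathcal P$ in the supremum norm on $Q$. Its size can be taken independent of $Q$. The displayed sets, for $p$ in these nets, number $O(n^{4d})$ and have volume at most $c_0\zeta$. With probability tending to one, each holds fewer than $(c/2)\log n$ observations.

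Consequently, for every $p\in\mathcal P$, at least $(c/2)\log n$ observations in $R$ satisfy $|p(X_i)|\ge\eta\sup_{R'}|p|$. This gives
$$\int_Rp^2dG_n\ge\frac{c\eta^2}{2b}\int_Rp^2 . \qquad ∎$$

**Lemma 5.** *(a) If weights $w_k$ converge to $w$ almost everywhere, then $\Lambda(w,\Delta)\le\liminf\Lambda(w_k,\Delta)$.*

*(b) Let $Q_k\subset C$ be boxes with diameters tending to zero. Let $w_k$ be the restriction of $g$ to $Q_k$, carried to $C$ by an affine change of each coordinate. If $\sup_\Delta\Lambda(w_k,\Delta)\to\infty$, then $g$ is unstable.*

**Proof.** For each bounded function the normal equations converge, and hence so do the projections. This proves (a).

For (b), choose knots in $Q_k$ for which the norm on $Q_k$ tends to infinity. Give multiplicity $q$ to the end points of the sides of $Q_k$, and add knots outside these sides to make the mesh tend to zero. The spline space is then the direct sum of splines supported in $Q_k$ and splines vanishing there. The norm on $C$ is thus at least the norm on $Q_k$.

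Now separate the multiple knots. As the separation tends to zero, the B-splines converge boundedly almost everywhere. The argument for (a) therefore preserves the lower bound up to an arbitrarily small loss. ∎

The last lemma concerns knots that cluster very rapidly. Meshes of this kind were used for lower bounds without weights by Shadrin (2001) and Foucart (2006), and on triangulations by Oswald (2008).

Let $E_r\subset(0,1]$ be finite, and let $\mathcal V_r$ be spanned by the functions $(1-x/\eta)_+^{q-1}$, $\eta\in E_r$. Fix $L$. Let $\Delta_\rho$ have, in coordinate $r$, the interior knots $\eta\rho^l$ with $\eta\in E_r$ and $1\le l\le L$. Write $\rho^ix=(\rho^{i_1}x_1,\dots,\rho^{i_d}x_d)$.

**Lemma 6.** *Let $w_\rho$ be weights and let $|f_\rho|\le1$. Suppose that, for each $i\in\{0,\dots,L\}^d$,*
$$w_\rho(\rho^ix)\to w_i(x),\qquad f_\rho(\rho^ix)\to f_i(x)$$
*almost everywhere on $C$ as $\rho\to0$, and that $f_i=0$ if some $i_r=0$. Put $S_i=0$ if some $i_r=0$. For the remaining $i$ there are unique $S_i\in\bigotimes_r(\mathbb R+\mathcal V_r)$ such that*
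$$S_i|_{x_r=1}=S_{i-1_r}|_{x_r=0}\ \text{ for all }r,\qquad\int_C(S_i-f_i)\,\sigma\,w_i=0\ \text{ for all }\sigma\in\textstyle\bigotimes_r\mathcal V_r .\tag{12}$$
*Moreover, $\liminf_{\rho\to0}\Lambda(w_\rho,\Delta_\rho)\ge\max_i\|S_i\|_\infty$.*

**Proof.** Let $\mathcal U_i$ be the tensor product whose $r$-th factor is $\mathcal V_r$ if $i_r\ge1$, and the polynomials of degree less than $q$ if $i_r=0$. For small $\rho$, the truncated power basis expresses the projection of $f_\rho$ uniquely as
$$s(x)=\sum_js_j(\rho^{-j}x),\qquad s_j\in\mathcal U_j .$$
After rescaling, the normal equations are
$$\int_C\Big\{\sum_js_j(\rho^{i-j}x)-f_\rho(\rho^ix)\Big\}\sigma(x)\,w_\rho(\rho^ix)\,dx=0,\qquad\sigma\in\mathcal U_i .$$

For a fixed element $s_j$ of $\mathcal U_j$, the function $s_j(\rho^{i-j}x)$ converges boundedly on $(0,1]^d$. The limit is zero if $j_r>i_r$ for some $r$. Otherwise it is $s_j$ with $x_r$ replaced by $0$ wherever $j_r<i_r$. The normal equations thus converge to a block triangular system. Its diagonal blocks are the Gram matrices of the spaces $\mathcal U_i$ in $L_2(w_i)$, so it is nonsingular. Hence the solutions converge, and $s(\rho^ix)$ tends on $(0,1]^d$ to a function $S_i$ that is continuous on $C$. This gives the lower bound for $\Lambda$.

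By triangularity, the limit of $s_j$ is zero whenever some $j_r=0$. So $S_i$ vanishes if some $i_r=0$, and it lies in the stated space otherwise. The first condition in (12) follows from the description of the limits, because the members of $\mathcal V_r$ vanish at $1$. The second is the limiting normal equation.

Uniqueness follows by induction on $[i]$. The difference of two solutions vanishes on all faces $x_r=1$. It therefore belongs to $\bigotimes_r\mathcal V_r$ and is orthogonal to itself. ∎
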